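# Within ε of the Goemans–Williamson Ratio in Õ(m/ε) Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized algorithm is given for MAX CUT on graphs with $m$ edges and arbitrary positive weights. For every $\epsilon\in(0,1]$ it uses $\tilde O(m/\epsilon)$ real arithmetic operations and returns a cut of expected weight at least $\alpha-\epsilon$ times the maximum, where $\alpha\approx0.87856$ is the Goemans–Williamson constant. The best published nearly linear bound known to us is $\tilde O(m/\epsilon^{3.5})$. The algorithm does not solve the semidefinite relaxation to accuracy $\epsilon$. It leaves errors that a modified rounding repays. On graphs of maximum degree $\Delta$ it attains the recently established ratio $\alpha+\Omega(1/(\Delta\log 2\Delta))$ in time $\tilde O(m\Delta)$.

*Keywords:* Maximum cut (MAX CUT) problem, semidefinite programming, normal (Gaussian) density, triangle inequalities, sparsification, recursive preconditioning.

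## 1 Introduction

Semidefinite programming supplies the standard approximation algorithm for MAX CUT. Given the weighted adjacency matrix $A$ of a graph with $n$ vertices and $m$ edges, one minimizes $A\bullet X$ subject to $X\succeq0$ and $X_{ii}=1$. Goemans and Williamson [11] showed that the signs of a normal vector with covariance $X$ then give a cut of expected weight at least $\alpha\approx0.87856$ times the maximum.

Much work has gone into approaching this guarantee quickly. Klein and Lu [14] reach the ratio $\alpha-\epsilon$ in time $\tilde O(mn/\epsilon^3)$. The method of Arora and Kale [4] takes time $\tilde O(m/\epsilon^5)$, in the accounting of Lee and Padmanabhan [15], who reduce this to $\tilde O(m/\epsilon^{3.5})$.

Gurvits and Yianilos [12] proposed the *deflation-inflation* method, which searches over the diagonal of the cost matrix. Their main theorem, whose proof is sketched, states that $O(\epsilon^{-1}\log\epsilon^{-1})$ diagonal updates bring the expected cut within a factor $1+\epsilon$ of the Goemans–Williamson guarantee. This count suppresses the dependence on $n$, and each update solves a linear system.

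A separate line of work exceeds $\alpha$ on graphs of maximum degree $\Delta$ by adding triangle inequalities to the relaxation. Feige, Karpinski and Langberg [10] gain $\Omega(\Delta^{-4})$, Hsieh and Kothari [13] gain $\Omega(1/(\Delta^2\log\Delta))$, and Buhai et al. [6] gain $\Omega(1/(\Delta\log\Delta))$, all in polynomial time.

This paper shows that *the ratio $\alpha-\epsilon$ is reached in expectation in total time $\tilde O(m/\epsilon)$, on every graph with positive weights* (theorem 2). Time is counted in real arithmetic operations, and $\tilde O$ hides powers of $\log m$. Thus the dependence on $\epsilon$ stated in [12] can be had with no polynomial factor in $n$, and with the linear algebra paid for. Our algorithm differs from theirs, although it too works with diagonal changes, linear systems and normal vectors.

The proof rests on three observations.

1. The rounding has slack at any vertex whose dual variable is small. We may therefore impose a *floor* on the diagonal of the cost matrix.
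2. If a typical edge carries more than an $\epsilon$ fraction of the weight at its endpoint, then the rounding can exceed $\alpha$, and a coarser accuracy suffices.
3. Otherwise the graph is *fine-grained*. Its floored matrices may have condition number $1/\epsilon$, but they have very sparse preconditioners, and their linear systems can be solved in time $\tilde O(m)$.

The second observation is essentially the result of [6], which builds on the local improvement of [10] and on the use in [13] of terms of logarithmic degree in the arcsine series. We prove the weighted and robust form that we need, and claim no novelty for the size of the gain.

Several other tools are borrowed. Recursive preconditioning follows Spielman and Teng [19] and, for nonquadratic objectives, Chen, Peng and Wang [8]. Our sampling probabilities are in the spirit of ridge leverage scores [9]. Improving a Gram matrix by adding coordinates and renormalizing comes from the low-rank approach [7, 17]. Trace inequalities were used to control matrix potentials in [1].

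## 2 The Basic Framework

Arithmetic, square roots, exponentials and the drawing of a uniform or normal variable have unit cost. We take $m$ to be large. *With high probability* means with probability $1-m^{-a}$, for a constant $a$ as large as we please. A run relies on polynomially many such events, and is aborted with an arbitrary cut if it exceeds its time bound.

One such event recurs. With high probability, the mean of $O(\log m)$ independent copies of a nonnegative quadratic form in a centered normal vector is within one percent of its expectation.

The graph is simple and has no isolated vertices. Its weights $w_{ij}$ are scaled to total $m$, so the maximum cut satisfies $m/2\le\mathrm{OPT}\le m$. Vertex $i$ has $k_i$ edges, of total weight $d_i$. Put

$$\omega_{ij}=\frac{w_{ij}^2}{d_i},\qquad \gamma_i=\sum_j\omega_{ij},\qquad g=\frac1{2m}\sum_i\gamma_i .$$

We call $g$ the *granularity*. Since $d_i/k_i\le\gamma_i\le d_i$, we have $1/\Delta\le g\le1$, where $\Delta=\max k_i\le m$. For an unweighted graph, $g$ is the reciprocal of the average degree.

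Let $\mathcal E$ be the set of $X\succeq0$ with unit diagonal, and let $\mathrm{val}(X)=m/2-A\bullet X/4$. The signs of $x\sim N(0,X)$ cut the edge $ij$ with probability

$$c_{ij}=\frac{\arccos X_{ij}}{\pi}\ \ge\ \alpha\,\frac{1-X_{ij}}2 .$$

The ratio of the two sides is minimized only at $X_{ij}\approx-0.689$, and it tends to infinity as $X_{ij}\to1$ [11].

Fix $r=1/300$ and define

$$B(X)=\{i:(AX)_{ii}>-rd_i\},\qquad \mathrm{vol}(X)=\sum_{i\in B(X)}d_i .$$

Our first proposition will pay for the floor.

**Proposition 1** *Take the signs of $x\sim N(0,X)$ and flip each vertex of $B(X)$ independently with probability $1/20$. The expected cut is at least $\alpha\,\mathrm{val}(X)+\mathrm{vol}(X)/300$.*

**proof:** Let $s=1/10$ and $a_{ij}=\alpha(1-X_{ij})/2$. An edge with $t$ endpoints in $B(X)$ is cut with probability

$$\tfrac12+(c_{ij}-\tfrac12)(1-s)^t\ \ge\ (1-ts)c_{ij}+\tfrac{ts}2-\tfrac{ts^2}4\ \ge\ a_{ij}+ts\left(\tfrac12-\tfrac s4-a_{ij}\right).$$

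Over all edges, $\sum w_{ij}t=\mathrm{vol}(X)$ and $\sum w_{ij}t\,a_{ij}\le\frac\alpha2(1+r)\mathrm{vol}(X)$. Finally $s(\frac12-\frac s4-\frac\alpha2(1+r))>1/300$. $\square$

We turn to the gain from granularity. Call an edge *tight* if $-0.70\le X_{ij}\le-0.68$. For a tight edge let

$$\xi_{ij}=\frac{x_j-X_{ij}x_i}{\sqrt{1-X_{ij}^2}} .$$

For fixed $i$ these standard normal variables are jointly independent of $x_i$. We write $h_0,h_1,\dots$ for the orthonormal Hermite polynomials.

**Lemma 1** *Let $K\ge1$, and for each $i$ let $u_i$ be a polynomial of degree at most $2K$ in the variables $\xi_{il}$. The signs of $x+u$ cut a tight edge $ij$ with probability at least*

$$c_{ij}-\frac{\mathbb E\,u_i\,\mathrm{sgn}\,\xi_{ij}+\mathbb E\,u_j\,\mathrm{sgn}\,\xi_{ji}}{\sqrt{2\pi}}-O(\sqrt K)\,(\mathbb Eu_i^2+\mathbb Eu_j^2).$$

**proof:** Let $s_i=\mathrm{sgn}\,x_i$ and $s_i+t_i=\mathrm{sgn}(x_i+u_i)$. The product of the two signs changes by $t_is_j+t_js_i+t_it_j$. Define the event

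$$\mathcal B_{ij}=\{|x_i|\le|u_i|,\ |\xi_{ij}|\le3|u_i|\}.$$

If $t_i\ne0$ then $|x_i|\le|u_i|$. If $s_j\ne\mathrm{sgn}\,\xi_{ij}$ then $|\xi_{ij}|\le|x_i|$. If $t_it_j\neq0$ and $|u_j|\le|u_i|$, then $|x_i|,|x_j|\le|u_i|$, which implies $\mathcal B_{ij}$. So outside $\mathcal B_{ij}\cup\mathcal B_{ji}$ the change equals $t_i\,\mathrm{sgn}\,\xi_{ij}+t_j\,\mathrm{sgn}\,\xi_{ji}$. The mean of $t_i$ over $x_i$ is $\sqrt{2/\pi}\,u_i+O(u_i^2)$. It therefore remains to prove $\Pr(\mathcal B_{ij})=O(\sqrt K)\,\mathbb Eu_i^2$.

Write $u=u_i$ and $\xi=\xi_{ij}$. Integrating over $x_i$ gives $\Pr(\mathcal B_{ij})\le\mathbb E\,|u|\,\mathbf 1\{|\xi|\le3|u|\}$. Where $|\xi|>1$ the integrand is at most $3u^2$.

For the remaining part, condition on the normal components orthogonal to $\xi$. Then $u$ is a polynomial in $\xi$. If $u_*$ is the maximum of $|u|$ on $[-1,1]$, this part contributes at most $3u_*^2$. By Cauchy–Schwarz,

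$$u_*^2\le\mathbb E_\xi u^2\cdot\max_{|y|\le1}\sum_{a\le2K}h_a(y)^2 .$$

Mehler's formula $\sum_a\rho^ah_a(y)^2=(1-\rho^2)^{-1/2}e^{\rho y^2/(1+\rho)}$, at $\rho=1-1/(4K)$, shows that the maximum is $O(\sqrt K)$. $\square$

Call an ordered adjacent pair $(i,j)$ *heavy* if $w_{ij}\ge gd_i/2$. The sum of $\omega_{ij}$ over heavy pairs lies between $gm$ and $2gm$. A *triple* is a heavy pair $(i,j)$ together with another neighbor $l$ of $i$. There are at most $4m/g$ triples. Put

$$t_{ijl}(X)=-1-X_{ij}-X_{il}-X_{jl},\qquad \mathrm{viol}(X)=\sum_{(i,j)\text{ heavy}}\omega_{ij}\max\Big(0,\max_l t_{ijl}(X)\Big).$$

The matrix of a cut satisfies the triangle inequalities $t_{ijl}\le0$.

**Proposition 2** *Suppose we are given the entries of $X\in\mathcal E$ on the edges, estimates of all $t_{ijl}(X)$ to within $0.02$, and a fresh sample $x\sim N(0,X)$. In time $\tilde O(m/g)$ we can produce a cut of expected weight at least*

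$$\alpha\,\mathrm{val}(X)+\Omega\!\left(\frac{gm}{\log(2/g)}\right)-\mathrm{viol}(X).$$

**proof:** Choose a constant $q_0>0$ such that $(1-2q_0)c_{ij}\ge\alpha(1-X_{ij})/2$ on every edge that is not tight. We apply each of two perturbations with probability $q_0$, and otherwise return the signs of $x$. The expected cut is then at least $\alpha\,\mathrm{val}(X)$ plus $q_0$ times the two *gains*. Here the gain of a perturbation is the increase it causes in the expected cut weight on tight edges, plus the expected weight of the other edges that it cuts.

The first perturbation is an outward rotation [21]. Let $\beta_i$ be the weight of the non-tight edges at $i$. Add independent normal noise of standard deviation $a_i=\beta_i/(4d_i)$ to $x_i$. Every edge is now cut with probability at least $(\arctan a_i)/\pi\ge a_i/4$, and hence at least $(a_i+a_j)/8$. A tight edge loses at most $(a_i^2+a_j^2)/4$. So the gain is at least

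$$\sum_i\left(\frac{\beta_ia_i}8-\frac{d_ia_i^2}4\right)=\sum_i\frac{\beta_i^2}{64d_i}\ \ge\ \frac1{64}\sum_i\ \sum_{j:\,ij\text{ not tight}}\omega_{ij}.$$

For the second, let $J_i$ consist of those $j$ for which $(i,j)$ is heavy and tight and every estimate of $t_{ijl}$ is at most $0.08$. If $j\in J_i$ and $il$ is tight, then $X_{jl}\ge0.26$. Hence $\xi_{ij}$ and $\xi_{il}$ have correlation at least $(0.26-0.49)/0.51>-1/2$.

Let $K$ be a large constant times $\lceil\log(2/g)\rceil$. Let $\phi$ be the part of the Hermite expansion of $\mathrm{sgn}$ in degrees $K$ through $2K$. For standard normal $\xi,\xi'$ with correlation $\rho$,

$$\mathbb E\,\phi(\xi)\phi(\xi')=\mathbb E\,\phi(\xi)\,\mathrm{sgn}\,\xi'=\chi(\rho),$$

where $\chi$ is the part of the series for $\frac2\pi\arcsin\rho$ in those degrees. The coefficients of that series are nonnegative, sum to one, and are $\Theta(a^{-3/2})$ in odd degree $a$. Thus $\chi(1)=\Omega(K^{-1/2})$, and $\chi(\rho)\ge-2^{-K}$ for $\rho\ge-1/2$. Set

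$$T_i=\sum_{j\in J_i}w_{ij}\phi(\xi_{ij}),\qquad Z_i=\sum_{l:\,il\text{ tight}}w_{il}\,\mathrm{sgn}\,\xi_{il}.$$

Expanding the products gives

$$\mathbb ET_iZ_i\ge\mathbb ET_i^2-2^{-K}d_i^2,\qquad \mathbb ET_i^2\ge\chi(1)\sum_{j\in J_i}w_{ij}^2-2^{-K}d_i^2 .$$

The perturbation is $u_i=-aT_i/d_i$, where $a$ is a small constant times $K^{-1/2}$. By lemma 1 its gain is at least

$$\sum_i\left(\frac{a\,\mathbb ET_i^2}{4d_i}-a2^{-K}d_i\right)\ \ge\ \Omega(1/K)\sum_i\sum_{j\in J_i}\omega_{ij}-O(2^{-K}m).$$

A heavy pair counted in neither gain has some $t_{ijl}>0.06$. So the pairs that are counted have total $\omega$-weight at least $gm-17\,\mathrm{viol}(X)$. The choice of $K$ completes the proof. $\square$

## 3 The Fine-Grained Setting

Fix $\delta\in[g,1]$. To make room for the triangle inequalities we work with the cost matrix $C=A+E$. Here $E$ is symmetric with zero diagonal and $\tilde O(m)$ nonzero entries, and its absolute row sums $e_i$ total at most $24\delta m$. Define

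$$D_i=d_i+k_i+\frac{\gamma_i+e_i}\delta,\qquad D=\mathrm{Diag}(D_i),\qquad H=\sum_iD_i .$$

Then $m\le H\le30m$ and $-\delta D\preceq E\preceq\delta D$. The absolute row sums of $C$ are at most $D_i$.

A matrix $M=C+\mathrm{Diag}(z)$ is *admissible* if

$$z_i\ge\max(0,\ rd_i-e_i)\quad\text{for all }i, \tag{1}$$

and $M\succeq\lambda D$ for a known $\lambda\ge\delta/\mathrm{polylog}(m)$. Condition (1) is the floor. Its purpose is to keep the diagonal of the inverse small even when $M$ has small eigenvalues.

**Proposition 3** *Let $M$ be admissible and $\mu\ge2\delta$. In time $\tilde O(m)$ we can sample a matrix $\hat N$ such that, with high probability, $\hat N$ has $O((\delta m/\mu+1)\log m)$ off-diagonal entries and*

$$\tfrac14(M+\mu D)\preceq\hat N\preceq\tfrac94(M+\mu D).$$

*If $\mu\ge4$ then $\hat N$ may be taken diagonal.*

**proof:** Let $Z=\mathrm{Diag}(z)+\mu D$ and $N=Z+A$. Then $\frac12(M+\mu D)\preceq N\preceq\frac32(M+\mu D)$, and in particular $N\succeq\mu D/2$. It suffices to arrange $-N/2\preceq\hat N-N\preceq N/2$. For $\mu\ge4$ the matrix $Z$ does this.

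We first bound $\tau_i=(N^{-1})_{ii}$. We have $Z_{ii}\ge\max(rd_i,\mu k_i)$ and

$$N^{-1}=Z^{-1}-Z^{-1}AZ^{-1}+Z^{-1}AN^{-1}AZ^{-1}.$$

The middle term has zero diagonal. With $\sigma_i=\sum_jw_{ij}^2/D_j$ it follows that

$$\tau_i=O(a_i+b_i),\qquad a_i=\min\Big(\frac1{d_i},\frac1{\mu k_i}\Big),\qquad b_i=\frac{\sigma_i}{\mu d_i^2}. \tag{2}$$

Also $\tau_i\le2/\mu$, since $D_i\ge1$.

Next we show that $\sum_i\sqrt{\sigma_i}\le4\delta m$. Split $\sigma_i$ into the part $\sigma_i^+$ from neighbors with $k_j\ge k_i$ and the remainder $\sigma_i^-$. Note that $\sum_jw_{ij}^2=\gamma_id_i\le\gamma_i^2k_i$. Since $D_j\ge k_j$, this gives $\sigma_i^+\le\gamma_i^2$. Since $D_j\ge\gamma_j/\delta$, it also gives

$$\sum_i\frac{\sigma_i^-}{k_i}\le\sum_j\frac{\gamma_j^2}{D_j}\le\delta\sum_j\gamma_j\le2\delta^2m .$$

So $\sum\sqrt{\sigma_i^+}\le2\delta m$, and $\sum\sqrt{\sigma_i^-}\le2\delta m$ by Cauchy–Schwarz.

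Give the edge $ij$ the score

$$\ell_{ij}=\sum_{v\in\{i,j\}}\left(\frac{w_{ij}^2}{d_v}+\frac{w_{ij}}{k_v}+\frac{w_{ij}\sqrt{\sigma_v}}{d_v}\right).$$

The scores total at most $8\delta m$. Let $L$ be a large constant times $\log m$. Keep each edge independently with probability $p_{ij}=\min(1,L\ell_{ij}/\mu)$, and give it weight $w_{ij}/p_{ij}$. Let $\hat N$ be $Z$ plus the resulting adjacency matrix. A Chernoff bound gives the stated size.

Consider an edge with $p_{ij}<1$, so that $\ell_{ij}<\mu$. We claim that

$$w_{ij}^2(\tau_i+\tau_j)=O(\ell_{ij}),\qquad w_{ij}\sqrt{\tau_i\tau_j}=O(\ell_{ij}/\mu). \tag{3}$$

The first bound follows from (2), as $w_{ij}^2a_i\le\ell_{ij}$ and $w_{ij}^2b_i\le\ell_{ij}^2/\mu$. For the second, if $b_i\ge a_i$ use $\tau_i=O(b_i)$ and $\tau_j\le2/\mu$, and symmetrically if $b_j\ge a_j$. Otherwise use $\tau_i\tau_j=O(1/(\mu^2k_ik_j))$.

Let $n_i$ be column $i$ of $N^{-1/2}$. Then $N^{-1/2}(\hat N-N)N^{-1/2}$ is a sum over these edges of independent centered matrices $R_{ij}$, each a multiple of $n_in_j^t+n_jn_i^t$. By (3), $\|R_{ij}\|=O(1/L)$ and

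$$\sum\mathbb ER_{ij}^2\preceq\sum\frac{2w_{ij}^2}{p_{ij}}(\tau_jn_in_i^t+\tau_in_jn_j^t)\preceq O(\mu/L)\,N^{-1/2}\mathrm{Diag}(k)N^{-1/2}\preceq O(1/L)\,I .$$

The matrix Bernstein inequality [20] says that such a sum, with term norms at most $a$ and variance at most $v$, has norm above $1/2$ with probability at most $2n\exp(-1/(8v+4a/3))$. $\square$

The size of $\hat N$ falls like $1/\mu$, while acceleration costs only the square root of a condition number. This gives a fast solver. We write $V_i$ for row $i$ of $V$, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|V\|_M^2=\mathrm{tr}\,V^tMV$.

**Proposition 4** *Let $M$ be admissible, let $R$ have $O(\log m)$ columns, let $\vartheta_i\ge0$, and let $\xi=m^{-O(1)}$. With high probability, in time $\tilde O(m)$, we can minimize*

$$Q(V)=\tfrac12\|V\|_M^2-R\bullet V+\sum_i\vartheta_i|V_i|^4$$

*to within $\xi\|R\|^2_{M^{-1}}$.*

**proof:** Let $\kappa$ be a large constant times $\log^2m+\delta/\lambda$. Put $M_0=M$. For $t\ge1$ let $M_t$ come from proposition 3 with $\mu=2\delta\kappa^{t-1}$. Stop at the first level $T$ where $\mu\ge4$, so that $M_T$ is diagonal and $\kappa^T\le2\kappa^2m$. With $P=9M_{t+1}$ we have

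$$M_t\preceq P\preceq81\kappa M_t,$$

and the same holds for corresponding principal submatrices.

A call at level $t$ solves a problem of the stated form, for a principal submatrix of $M_t$, to relative accuracy $\xi_t$. A row with no off-diagonal entry is a separate one-dimensional problem along $R_i$, and is solved by bisection. On the other rows we run the accelerated proximal gradient method in the norm $\|\cdot\|_P$, starting from zero. Its step at a point $Y$ minimizes

$$\tfrac12\|V\|_P^2-R'\bullet V+\sum_i\vartheta_i|V_i|^4,\qquad R'=R+(P-M_t)Y .$$

This is a call at level $t+1$ on those rows.

We use the following consequence of [18, Proposition 4]. Suppose the smooth part of the objective is $1$-smooth and $1/K$-strongly convex, and each step is solved to within $\epsilon'$. Then the gap after $j$ steps is at most $4(1-K^{-1/2})^j$ times the initial gap, plus $50K^2\epsilon'$.

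Here $K=81\kappa$, and the initial gap is at most $\rho^2/2$, where $\rho=\|R\|_{M_t^{-1}}$. As long as the errors satisfy $50K^2\epsilon'\le\rho^2$, strong convexity gives $\|Y\|_{M_t}=O(\rho)$. Then $\|R'\|^2_{P^{-1}}=O(\kappa\rho^2)$, so the next step has $\epsilon'=O(\kappa\xi_{t+1}\rho^2)$. By induction on the steps, it suffices to take $\xi_0=\xi$, to take $\xi_{t+1}$ a small constant times $\xi_t/\kappa^3$, and to make $O(\sqrt\kappa\log(1/\xi_t))$ steps. Every $\xi_t$ is $m^{-O(1)}$, so a call makes at most $\kappa/2$ steps.

Level $t$ therefore makes at most $(\kappa/2)^{t+1}$ steps in all. Each costs $\tilde O(m\kappa^{1-t}+1)$, including the bisections in the call it makes, because every row passed down has an off-diagonal entry in $M_t$. The sum is $\tilde O(m+\kappa^T)=\tilde O(m)$. $\square$

## 4 Local Analysis

We now study a single improvement of a point $X\in\mathcal E$. Let $y_i=-(CX)_{ii}$ and $S_0=C+\mathrm{Diag}(y)$. Given $Y\succeq0$, let $X^+$ be $X+Y$ rescaled symmetrically to have unit diagonal.

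**Lemma 2** $\ C\bullet X^+\le C\bullet X+S_0\bullet Y+2\sum_iD_iY_{ii}^2$.

**proof:** Put $a=Y_{ii}$, $b=Y_{jj}$ and $f=((1+a)(1+b))^{-1/2}$. Then $f\le1$, and

$$1-\tfrac{a+b}2\le f\le\tfrac12\Big(\tfrac1{1+a}+\tfrac1{1+b}\Big)\le1-\tfrac{a+b}2+\tfrac{a^2+b^2}2 .$$

Since $|Y_{ij}|\le(a+b)/2$, the entry $X^+_{ij}=f(X_{ij}+Y_{ij})$ is within $a^2+b^2$ of $X_{ij}(1-\frac{a+b}2)+Y_{ij}$. Multiply by $C_{ij}$ and sum. $\square$

Define the *quality* of $Y$ with respect to a matrix $S$ as

$$q_S(Y)=\frac{-S\bullet Y}{\big(H\sum_iD_iY_{ii}^2\big)^{1/2}} .$$

If $q=q_{S_0}(Y)>0$, then by lemma 2 a suitable multiple of $Y$ lowers $C\bullet X$ by at least $Hq^2/8$.

An eigenvector may be too concentrated to have good quality. The next proposition finds a direction that is spread out, by repeatedly raising the diagonal where the concentration occurs.

**Proposition 5** *Let $S=C+\mathrm{Diag}(z)$, where $z$ satisfies (1) and $z_i\le2D_i$. Let $\delta/\mathrm{polylog}(m)\le\beta\le1$. There are a number $\Lambda=O(\log^2m)$ and an $\tilde O(m)$ time procedure with the following property. If $S\bullet Z<-\beta H$ for some $Z\in\mathcal E$, then with high probability it returns $V$, with $O(\log m)$ columns, such that $q_S(VV^t)\ge\beta/\Lambda$.*

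**proof:** Replace $S$ by $D^{-1/2}SD^{-1/2}$, and replace $Y$ and $Z$ by $D^{1/2}YD^{1/2}/H$ and $D^{1/2}ZD^{1/2}/H$. Put $b_i=D_i/H$. Now $-I\preceq S\preceq3I$, the diagonal of $Z$ is $b$, and $S\bullet Z<-\beta$. The quality of $VV^t$ is $-S\bullet VV^t$ divided by $(\sum|V_i|^4/b_i)^{1/2}$. For vectors write $\|u\|^2=\sum b_iu_i^2$.

*Phases.* We maintain $u\ge0$ and $\lambda>0$, initially $0$ and $2$, such that

$$M=S+\mathrm{Diag}(u)+\lambda I\succeq\lambda I/5 .$$

We stop when $\lambda\le\beta/2$. Until then $M$, and $M$ plus any nonnegative diagonal, are rescaled admissible matrices.

Let $p=\Theta(\log m)$ be odd and sufficiently large, and let $\Pi=\mathrm{tr}(\lambda M^{-1})^p\le n5^p$. Compute an estimate $\hat\Pi$ of $\Pi$ to within ten percent, by averaging the quadratic form of $(\lambda M^{-1})^p$ over normal vectors. If $\hat\Pi\le(3/2)^p$, then $\Pi\le(5/3)^p$ and so $M\succeq3\lambda I/5$. In that case we halve $\lambda$, which preserves the invariant and begins a new phase. Otherwise we perform a *round*, and then estimate $\Pi$ again.

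*A round.* Let $f$ be a centered normal vector with covariance $\lambda^pM^{-p-1}/\hat\Pi$. It is sampled with $(p+1)/2$ linear solves. Put $\nu=\mathbb E\|f\|_M^2=\Pi/\hat\Pi$, so that $0.9\le\nu\le1.2$. The power mean inequality gives

$$\lambda\,\mathbb E|f|^2\ge\nu(\Pi/n)^{1/p}\ge1.4\,\nu. \tag{4}$$

For $v\ge0$ define

$$\Psi(v)=\mathbb E\min_x\Big(\|x-f\|_M^2+\sum_iv_ix_i^2\Big).$$

This function is concave and nondecreasing, with values in $[0,\nu]$. The minimizer is $x=(M+\mathrm{Diag}(v))^{-1}Mf$, and $\partial_i\Psi=\mathbb Ex_i^2$.

Let $T=M^{-1/2}\mathrm{Diag}(v)M^{-1/2}$. The Lieb–Thirring inequality [16] states that $\mathrm{tr}(P^{1/2}QP^{1/2})^p\le\mathrm{tr}\,P^pQ^p$ for $P,Q\succeq0$. It yields

$$\mathrm{tr}(M+\mathrm{Diag}(v))^{-p}\le\mathrm{tr}\,M^{-p}(I+T)^{-1}=\Big(1-\frac{\Psi(v)}\nu\Big)\mathrm{tr}\,M^{-p}. \tag{5}$$

The equality holds because the minimum in $\Psi$ equals $f^tM^{1/2}T(I+T)^{-1}M^{1/2}f$.

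We therefore seek a small $v$ with $\Psi(v)$ bounded below. Let $\theta\le1$ be a parameter fixed at the end. Put $\theta_j=4^{-j}\theta$ and $v^0=0$. For $j=0,\dots,J-1$, where $J=O(\log m)$, do the following. Draw $k=O(\log m)$ fresh copies of $f$, divide them by $\sqrt k$, and make them the columns of $F$. Use proposition 4 to find the minimizer $\hat V$ of

$$\|V-F\|_M^2+\sum_iv^j_i|V_i|^2+\frac{\theta_j}2\sum_i\frac{|V_i|^4}{b_i}. \tag{6}$$

If $\hat V\hat V^t$ has quality at least $\sqrt\theta$, return $\hat V$. Otherwise set $\hat v_i=\theta_j|\hat V_i|^2/b_i$ and $v^{j+1}=v^j+\hat v$. At the end of the round, add $v^J$ to $u$.

The solves are inexact, but harmlessly so. The quantities $\|M\|$, $\|M^{-1}\|$, $5^p$, $1/b_i$ and $1/\theta_j$ are polynomial in $m$, and $\hat\Pi\ge1$ in a round. The minimizer of (6) is a nonexpansive function of $F$ in the $M$-norm. So $\xi=m^{-O(1)}$ makes every error smaller than any prescribed inverse power of $m$. We record the error in (7), and the other estimates have room to absorb it.

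*The increments.* Define

$$G_j=\max_{v\ge0}\ \Psi(v^j+v)-\frac{\|v\|^2}{2\theta_j},$$

and let $v^*$ be the maximizer. Then $\|v^*\|^2\le2\nu\theta_j$ and $v_i^*=\theta_j\,\partial_i\Psi(v^j+v^*)/b_i$.

Let $\hat\Psi$ be $\Psi$ with the expectation replaced by the mean over the $k$ samples. Stationarity in (6) says that $\hat v_i=\theta_j\,\partial_i\hat\Psi(v^j+\hat v)/b_i$. Since $\hat\Psi$ is concave,

$$\frac{\|\hat v-v^*\|^2}{\theta_j}\le\sum_i(\hat v_i-v_i^*)\,(\partial_i\hat\Psi-\partial_i\Psi)(v^j+v^*).$$

The point $v^j+v^*$ is independent of the samples. So with high probability each $\partial_i\hat\Psi$ is within one percent of $\partial_i\Psi$ there. By Cauchy–Schwarz, and allowing for the numerical error,

$$\|\hat v-v^*\|\le\|v^*\|/100+\sqrt{\theta_j}/m . \tag{7}$$

In particular $\|\hat v\|\le2\sqrt{\theta_j}$, and so $\|v^J\|\le4\sqrt\theta$.

Now use $v=(v^*-\hat v)_+$ in the definition of $G_{j+1}$. Since $\Psi$ is nondecreasing, (7) gives

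$$G_{j+1}\ge\Psi(v^j+v^*)-\frac{2\|\hat v-v^*\|^2}{\theta_j}\ge G_j-\frac4{m^2}.$$

Also $\sum_i\partial_i\Psi=\mathbb E|x|^2\le5\nu/\lambda$ everywhere. By concavity, $G_J\le\Psi(v^J)+O(\theta_JH/\lambda^2)$. For a suitable $J$ we conclude that

$$\Psi(v^J)\ge G_0-o(1). \tag{8}$$

*Two cases.* Suppose first that $G_0\le10^{-4}$. With $v^*$ and $x$ taken at $j=0$,

$$G_0=\mathbb E\|x-f\|_M^2+\frac\theta2\sum_i\frac{(\mathbb Ex_i^2)^2}{b_i}.$$

So with high probability the matrix $(M+\mathrm{Diag}(v^*))^{-1}MF$ gives (6) a value of at most $2G_0$. Hence the first minimizer satisfies

$$\|\hat V-F\|_M^2\le2\cdot10^{-4},\qquad \sum_i|\hat V_i|^4/b_i\le4\cdot10^{-4}/\theta .$$

With high probability $\|F\|_M^2\le1.01\nu$ and, by (4), $\lambda|F|^2\ge1.386\nu$. Using $M\succeq\lambda I/5$ we obtain $\|\hat V\|_M\le1.03\sqrt\nu$ and $\sqrt\lambda\,|\hat V|\ge1.14\sqrt\nu$. Since $S\preceq M-\lambda I$, it follows that $-S\bullet\hat V\hat V^t\ge1/5$. The quality is at least $10\sqrt\theta$, and the procedure returns.

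So a round that does not return has $G_0>10^{-4}$. By (5) and (8) it lowers $\Pi$ by a constant factor. A phase therefore has $O(\log m)$ rounds, and all phases together have at most $N=O(\log^2m)$, a bound independent of $\theta$.

Put $\Lambda=8N$ and $\sqrt\theta=\beta/\Lambda$. If the procedure stopped without returning, we would have $\|u\|\le\beta/2$, $\lambda\le\beta/2$ and $M\succeq0$. Then $-S\bullet Z\le\lambda+\sum b_iu_i\le\beta$, contrary to hypothesis. In all, proposition 4 is invoked a polylogarithmic number of times. $\square$

## 5 Global Analysis

Repeating the local step solves the relaxation up to an error that proposition 1 can repay.

**Theorem 1** *Let $\delta$ and $C=A+E$ be as in section 3, and let $1/\mathrm{polylog}(m)\le\eta\le1$. With high probability, in time $\tilde O(m/\delta)$, we can find $X\in\mathcal E$ such that*

$$C\bullet(X-Z)\le2r\,\mathrm{vol}(X)+\eta\delta m\qquad\text{for all }Z\in\mathcal E .$$

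*The entries of $X$ on the edges are computed, and a sample from $N(0,X)$ can be drawn in time $\tilde O(m/\delta)$.*

**proof:** Start from $X=I$. At each iteration form $y$ and $S_0$, and let

$$z_i=(y_i)_++rd_i\,\mathbf 1\{i\in B(X)\},\qquad S=C+\mathrm{Diag}(z)\succeq S_0 .$$

For $i\notin B(X)$ we have $y_i\ge rd_i-e_i$. So $z$ satisfies (1), and also $z_i\le2D_i$. Put

$$\Phi=\max_{Z\in\mathcal E}C\bullet(X-Z),\qquad s=\max_{Z\in\mathcal E}(-S\bullet Z)\le H,\qquad t=\sum_i(-y_i)_+ .$$

Since $\sum y_i=-C\bullet X$, we have $\Phi=s+t+r\,\mathrm{vol}(X)$.

Let $\beta_0=\eta\delta m/(2H)$, and run proposition 5 for every $\beta=2^j\beta_0\le1$. To the resulting directions add the diagonal matrix that indicates $\{i:y_i<0\}$. Let $q$ be the best quality among them with respect to $S_0$, or zero if none is positive. The diagonal direction shows that $t\le Hq$. Proposition 5 shows that $s\le\beta_0H+2\Lambda Hq$. Hence

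$$\Phi\le3\Lambda Hq+r\,\mathrm{vol}(X)+\eta\delta m/2 .$$

If $3\Lambda Hq\le r\,\mathrm{vol}(X)+\eta\delta m/2$ we stop, and $X$ is as required.

Otherwise $\Phi'=\Phi+\eta\delta m$ is at most $12\Lambda Hq$. We take the step of lemma 2 in the best direction. It lowers $\Phi'$ by at least $Hq^2/8=\Omega(\Phi'^2/(\Lambda^2H))$, and so raises $1/\Phi'$ by $\Omega(1/(\Lambda^2H))$. As $1/\Phi'\le1/(\eta\delta m)$, there are $\tilde O(1/\delta)$ iterations.

We store $X$ only on the supports of $A$ and $E$, so an iteration costs $\tilde O(m)$. We also keep the list of steps. To draw a sample, start from $N(0,I)$ and replay the list, each time adding an independent sample from $N(0,Y)$ and rescaling. $\square$

We can now state and prove the main theorem.

**Theorem 2** *Consider a graph with $m$ edges, positive weights and granularity $g$, and count real arithmetic operations.*

1. *For every $\epsilon\in(0,1]$, a cut of expected weight at least $(\alpha-\epsilon)\mathrm{OPT}$ can be found in time $\tilde O(m/\epsilon)$.*
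2. *A cut of expected weight at least $\big(\alpha+\Omega(g/\log(2/g))\big)\mathrm{OPT}$ can be found in time $\tilde O(m/g)$. In particular, for maximum degree $\Delta$ the ratio $\alpha+\Omega(1/(\Delta\log2\Delta))$ is attained in time $\tilde O(m\Delta)$.*

**proof:** We begin with part 2. Take $\delta=g$, and let $\eta$ be a small constant divided by $\log(2/g)$.

Each heavy pair $(i,j)$ keeps a probability distribution over its triples and one null choice, whose function $t$ is identically zero. There are $T=O(\eta^{-2}\log m)$ stages. In stage $\tau$ the current distributions $\pi^\tau$ define a penalty

$$P^\tau(X)=\sum_{(i,j)\text{ heavy}}\omega_{ij}\sum_l\pi^\tau_{ijl}\,t_{ijl}(X).$$

Replace it by the unbiased estimate $\hat P^\tau$ formed from $O(n/\eta^2)$ independent choices, drawn with probabilities proportional to $\omega_{ij}\pi^\tau_{ijl}$.

This estimate is accurate on all of $\mathcal E$. Writing the constant $1$ in $t_{ijl}$ as $X_{ii}$, we have $\hat P^\tau(X)-P^\tau(X)=F\bullet X$ for a centered random matrix $F$. Hoeffding's inequality and a union bound give, with high probability, $|a^tFb|\le\eta gm/2$ for all $a,b\in\{\pm1\}^n$. Grothendieck's inequality [2] bounds $|F\bullet X|$ on $\mathcal E$ by twice the maximum of these values. So the error is at most $\eta gm$.

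On $\mathcal E$ we may write $\hat P^\tau(X)=\text{const}+E\bullet X/4$, where $E$ has zero diagonal and $\tilde O(m)$ entries. Since the heavy pairs have total $\omega$-weight at most $2gm$, we have $\sum e_i\le24gm$. Let $X^\tau$ be the result of theorem 1 for this $E$. Compare it with the matrix $Z$ of a maximum cut, for which $\hat P^\tau(Z)\le0$. This gives

$$\mathrm{val}(X^\tau)\ge\mathrm{OPT}+P^\tau(X^\tau)-\frac{\mathrm{vol}(X^\tau)}{600}-O(\eta gm). \tag{9}$$

Next estimate all $t_{ijl}(X^\tau)$ to within $\eta$, using $O(\eta^{-2}\log m)$ samples from $N(0,X^\tau)$. Update each distribution by multiplicative weights, with these estimates as payoffs. For bounded payoffs and at most $m+1$ choices, that rule earns on average over $T$ stages within $\eta$ of the best fixed choice [3]. Let $\bar X$ be the mean of the $X^\tau$. As the $t_{ijl}$ are affine,

$$\frac1T\sum_\tau P^\tau(X^\tau)\ge\mathrm{viol}(\bar X)-O(\eta gm).$$

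Let $\bar v$ be the mean of $\mathrm{vol}(X^\tau)$. Averaging (9) now gives

$$\mathrm{val}(\bar X)\ge\mathrm{OPT}+\mathrm{viol}(\bar X)-\bar v/600-O(\eta gm). \tag{10}$$

With probability one half, apply proposition 1 to $X^\tau$ for a uniformly random $\tau$. Otherwise apply proposition 2 to $\bar X$, with the averaged estimates. A sample from $N(0,\bar X)$ is the sum of independent samples from the $N(0,X^\tau)$, divided by $\sqrt T$. The expected cut is at least

$$\alpha\,\mathrm{val}(\bar X)+\frac{\bar v}{600}-\frac{\mathrm{viol}(\bar X)}2+\Omega\!\left(\frac{gm}{\log(2/g)}\right).$$

By (10), the bounds $1/2\le\alpha\le1$ and the choice of $\eta$, this is at least $\alpha\,\mathrm{OPT}+\Omega(gm/\log(2/g))$. The probability of failure is negligible because $g\ge1/m$. There are at most $4m/g$ triples, so each stage takes time $\tilde O(m/g)$. The statement about $\Delta$ follows from $g\ge1/\Delta$.

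For part 1, if $g\ge\epsilon$ we use part 2. If $g<\epsilon$, apply theorem 1 with $\delta=\epsilon$, $\eta=1$ and $E=0$. It gives

$$\mathrm{val}(X)\ge\mathrm{OPT}-\mathrm{vol}(X)/600-\epsilon m/4 .$$

Proposition 1 then yields an expected cut of at least $\alpha\,\mathrm{OPT}-\epsilon m/4\ge(\alpha-\epsilon/2)\mathrm{OPT}$. The probability of failure is below $\epsilon/2$, since $\epsilon>1/m$. $\square$

## 6 Concluding Remarks

Like the main theorem of [12], theorem 2 concerns the expected weight of the cut. It does not give the value of the semidefinite program to accuracy $\epsilon$, as [15] does. The term $\mathrm{vol}(X)$ in theorem 1 can be large, and the gain in proposition 2 is available only to the rounding. We have not tried to reduce the logarithmic factors, and we make no claim of practical speed.

For dense graphs one may first pass, in time $\tilde O(m)$, to a graph with $\tilde O(n/\epsilon^2)$ edges that preserves every cut within a factor $1\pm\epsilon$ [5]. The ratio $\alpha-\epsilon$ is then reached in time $\tilde O(m+n/\epsilon^3)$.

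The factor $1/\epsilon$ that remains is the number of steps in theorem 1, each of which costs about as much as reading the graph. It would be interesting to know whether this number can be reduced at the same cost per step.
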